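# A short proof of the limit theorems for estimators in nonlinear heteroscedastic time series models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The theorems of Ngatchou-Wandji on two-step conditional least-squares and conditional likelihood estimation are given a short common proof. The first-order optimality condition on a fixed cube is tested at the linearized estimator. The resulting inequality yields strong consistency, the existence of a relative extremum and joint asymptotic normality. The only limit theorems used are the ergodic theorem and the martingale central limit theorem. Two Lipschitz assumptions of the original statements are removed, and the conditions imposed on integrals of the noise density are shown to hold automatically.

## Contents

1. Introduction
2. General assumptions
3. Conditional least-squares estimation
4. Conditional likelihood estimation
5. Some examples

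## 1. Introduction

Estimators in nonlinear time series models seldom have a closed form, and the criteria that define them need not be convex. A basic task is therefore to show that the criterion has a relative extremum which is consistent and asymptotically normal. Klimko and Nelson (1978) do this for conditional least squares by means of a Taylor expansion and Egorov's theorem. Their method is developed in Tjøstheim (1986) and presented in Taniguchi and Kakizawa (2000).

Ngatchou-Wandji (2008), cited below as NW, applies it to the models

$$X_i=m(\rho;Z_{i-1})+\sigma(\theta;Z_{i-1})\varepsilon_i,\qquad i\in\mathbb Z. \tag{1.1}$$

Here $(X_i)$ is strictly stationary and ergodic, and $Z_i=(X_i,\dots,X_{i-q})$ with $q\le\infty$. The $\varepsilon_i$ are iid with mean 0 and variance 1, and $\varepsilon_i$ is independent of the $\sigma$-field $\mathcal F_{i-1}$ generated by $(X_j)_{j<i}$. The parameter $\psi=(\rho',\theta')'$ ranges over $\Psi=\Theta\times\tilde\Theta\subset\mathbb R^I\times\mathbb R^J$, and its true value $\psi_0$ is an interior point. The main results of NW are Theorem 3.1, on a two-step least-squares estimator, and Theorem 4.1, on the conditional likelihood estimator. We prove both under weaker assumptions. The original statements contain misprints, which are identified in Remarks 3.1 and 4.1.

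The least-squares proof in NW applies the Klimko–Nelson theorem twice and tracks the first-step error through the second step. A shorter proof can be assembled from other work. One stacks the two gradient equations, as in Newey (1984), and solves them by the contraction argument of Jacod and Sørensen (2018) or Kuchibhotla (2018); see also Yuan and Jennrich (1998). This is the simplest earlier route known to us. It requires controlling the Jacobian throughout a neighbourhood, constructing a contracting self-map, and linearizing its fixed point. Since this produces only a root, a second-order test must then show that the root minimizes each criterion. The local convexity argument of Jensen and Rahbek (2004) also needs the Hessian throughout a neighbourhood, and treats one criterion at a time.

In the present paper the estimators are minimizers over a fixed cube, so they exist and minimize by definition. We test their first-order condition at the explicit solution $u_n$ of the linearized equations. This gives inequality (3.5), from which all the conclusions follow. The argument needs no fixed point theorem, local convexity, second-order test or separate study of the first-step error. Its core, Lemma 3.1, uses the Jacobian only at $\psi_0$, and it applies where contraction and convexity both fail (Remark 3.3).

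The individual devices have precedents. Adding the first-order conditions of several minimization problems is familiar from game theory (Rosen (1965)). Inequality (3.5) is a form of the stability estimate for strongly monotone variational inequalities (see Dafermos (1988)), and King and Rockafellar (1993) and Shapiro (1993) study estimators by such perturbation methods. Loh (2017) and Zhu, Lee and Xie (2025) derive error bounds from first-order conditions, and obtain normality by a separate argument. Comparison with $u_n$, through the values of a single criterion and after a rate has been established, appears in van der Vaart (1998, Theorem 5.23). Averaging a local supremum goes back to Wald (1949). Our contribution is to combine these devices so that one inequality proves the whole two-step theorem.

Section 2 lists the assumptions and the standard facts we use. Section 3 treats least squares and Section 4 the likelihood. Section 5 gives two examples.

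## 2. General assumptions

A prime denotes transposition, and $|\cdot|$ is the Euclidean or the operator norm. We write $\partial h$ for the column gradient of a scalar function with respect to its parameter, $\partial'h$ for its transpose, and $Dh$ for the Jacobian in $\psi$ of a vector function. The derivative of a function of one real variable is $h^{(1)}$. The letter $C$ stands for constants.

Put $m_i=m(\rho;Z_{i-1})$ and $\sigma_i=\sigma(\theta;Z_{i-1})$. When the index and the parameter are omitted inside an expectation, they are $i=0$ and $\psi=\psi_0$.

Let $K_\delta$ be the closed cube with centre $\psi_0$ and half-side $\delta$. It is the product of a cube $K_\delta^1\subset\mathbb R^I$ and a cube $K_\delta^2\subset\mathbb R^J$. Fix $\delta_0>0$ with $K_{\delta_0}\subset\operatorname{int}(\Psi)$. Our assumptions, labelled as in NW, are the following.

$(\mathcal A_1)$ $E\varepsilon_0^4<\infty$.

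$(\mathcal A_2)$ The functions $m$ and $\sigma$ are measurable in $z$ and of class $C^2$ in the parameter on $\operatorname{int}(\Psi)$. On $K_{\delta_0}$, they and their partial derivatives of orders one and two are bounded in absolute value by a function $\alpha(z)$ with $E\alpha^4(Z_0)<\infty$.

NW requires this bound on the whole parameter set and adds a Lipschitz condition $(\mathcal A_3)$, which we do not need.

We use three standard facts. In the first two, $Y_i$ is a fixed measurable vector function of $(X_i,X_{i-1},\dots)$.

**(F1)** *Ergodic theorem.* If $E|Y_0|<\infty$, then $n^{-1}\sum_{i=1}^nY_i\to EY_0$ a.s.

**(F2)** *Martingale central limit theorem* (Billingsley (1961), with the Cramér–Wold device). If $E|Y_0|^2<\infty$ and $E[Y_i\mid\mathcal F_{i-1}]=0$, then $n^{-1/2}\sum_{i=1}^nY_i\xrightarrow{\mathcal D}\mathcal N(0,E[Y_0Y_0'])$.

**(F3)** *Minimizers on a cube.* A random function $F$ with continuous paths on a closed cube $K$ has a measurable minimizer $t^*$ (Jennrich (1969, Lemma 2)). If $F$ is differentiable, its derivative at $t^*$ in the direction of any $t\in K$ is nonnegative, that is, $(t^*-t)'\partial F(t^*)\le0$.

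## 3. Conditional least-squares estimation

Let $\lambda$ and $\gamma$ be bounded measurable weights, and put $\lambda_i=\lambda(Z_{i-1})$ and $\gamma_i=\gamma(Z_{i-1})$. The mean is fitted first and the variance second, using

$$U_n(\rho)=\sum_{i=1}^n\lambda_i^2(X_i-m_i)^2, \tag{3.1}$$

$$S_n(\rho,\theta)=\sum_{i=1}^n\gamma_i^2\{(X_i-m_i)^2-\sigma_i^2\}^2. \tag{3.2}$$

Let $\Phi$ be the block-diagonal matrix with blocks

$$\Phi_{11}=2E[\lambda^2\,\partial m\,\partial'm],\qquad \Phi_{22}=8E[\gamma^2\sigma^2\,\partial\sigma\,\partial'\sigma],$$

and let $\Gamma$ be the symmetric matrix with blocks

$$\begin{aligned}
\Gamma_{11}&=4E[\lambda^4\sigma^2\,\partial m\,\partial'm],\\
\Gamma_{12}&=8E[\lambda^2\gamma^2\sigma^4\,\partial m\,\partial'\sigma]\,E[\varepsilon_0(\varepsilon_0^2-1)],\\
\Gamma_{22}&=16E[\gamma^4\sigma^6\,\partial\sigma\,\partial'\sigma]\,E[(\varepsilon_0^2-1)^2].
\end{aligned}$$

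**Theorem 3.1.** *Suppose that $(\mathcal A_1)$ and $(\mathcal A_2)$ hold, that $\Phi$ is positive definite and that $\Gamma$ is finite. Put $\Delta=\Phi^{-1}\Gamma\Phi^{-1}$. There are estimators $\tilde\psi_n=(\tilde\rho_n',\tilde\theta_n')'$ with the following properties.*

*(i) $\tilde\psi_n\to\psi_0$ a.s. For each $\epsilon>0$ there are an integer $n_1$ and an event of probability greater than $1-\epsilon$ on which, for all $n>n_1$,*

- *$\tilde\rho_n$ is a relative minimizer of $U_n$, and $\partial U_n(\tilde\rho_n)=0$;*
- *$\tilde\theta_n$ is a relative minimizer of $S_n(\tilde\rho_n,\cdot)$, and $\partial_\theta S_n(\tilde\rho_n,\tilde\theta_n)=0$.*

*(ii) $\sqrt n(\tilde\psi_n-\psi_0)\xrightarrow{\mathcal D}\mathcal N(0,\Delta)$.*

We isolate the part of the proof that will serve again in Section 4.

**Lemma 3.1.** *Let $g_i(\psi)=g(\psi;X_i,Z_{i-1})\in\mathbb R^{I+J}$, where $g$ is measurable and is continuous in $\psi\in K_{\delta_0}$. Put $G_n=n^{-1}\sum_{i=1}^ng_i$. Suppose that*

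*(a) $g_i$ is differentiable at $\psi_0$, and $|g_i(\psi)-g_i(\psi_0)|\le M_i|\psi-\psi_0|$ on $K_{\delta_0}$ with $EM_i<\infty$;*

*(b) $H=E[Dg_0(\psi_0)]$ is symmetric and positive definite;*

*(c) $E[g_i(\psi_0)\mid\mathcal F_{i-1}]=0$, and $V=E[g_0(\psi_0)g_0'(\psi_0)]$ is finite.*

*Then there is $\delta\in(0,\delta_0]$ with the following property. If random vectors $\psi_n$ satisfy, almost surely for all large $n$,*

$$\psi_n\in K_\delta\quad\text{and}\quad(\psi_n-\psi)'G_n(\psi_n)\le0\ \text{ for all }\psi\in K_\delta, \tag{3.3}$$

*then $\psi_n\to\psi_0$ a.s. and $\sqrt n(\psi_n-\psi_0)\xrightarrow{\mathcal D}\mathcal N(0,H^{-1}VH^{-1})$.*

*Proof.* Translate the parameter so that $\psi_0=0$, and put $u_n=-H^{-1}G_n(0)$. By (F1) and (F2), $u_n\to0$ a.s. and $\sqrt n\,u_n$ has the stated limit law. By Slutsky's lemma, it suffices to prove that $\psi_n-u_n=o(|u_n|)$ a.s.

For $0<\eta\le\delta_0$ let

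$$R_i(\eta)=\sup_{\psi\in K_\eta\setminus\{0\}}\frac{|g_i(\psi)-g_i(0)-Dg_i(0)\psi|}{|\psi|},$$

which is measurable by continuity. By (a), $R_i(\eta)$ is at most $2M_i$ and tends to 0 with $\eta$. Hence $w(\eta)=ER_0(\eta)\to0$ as $\eta\to0$. Since $H(\psi-u_n)=G_n(0)+H\psi$, the triangle inequality gives

$$|G_n(\psi)-H(\psi-u_n)|\le e_n(\eta)|\psi|,\qquad\psi\in K_\eta, \tag{3.4}$$

where $e_n(\eta)=|DG_n(0)-H|+n^{-1}\sum_{i=1}^nR_i(\eta)$. Let $c>0$ be the least eigenvalue of $H$, and choose $\delta$ with $w(\delta)<c/2$. By (F1), almost surely $e_n(\delta/k)\to w(\delta/k)$ for all integers $k\ge1$.

Almost surely $u_n\in K_\delta$ for large $n$, so we may take $\psi=u_n$ in (3.3). Whenever $\psi_n\in K_\eta$, this and (3.4) give

$$c|\psi_n-u_n|^2\le(\psi_n-u_n)'\{H(\psi_n-u_n)-G_n(\psi_n)\}\le e_n(\eta)\,|\psi_n|\,|\psi_n-u_n|. \tag{3.5}$$

With $\eta=\delta$ we get $|\psi_n-u_n|\le|\psi_n|/2$ for large $n$, so $|\psi_n|\le2|u_n|\to0$. Therefore, for each $k$, (3.5) eventually applies with $\eta=\delta/k$ and gives

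$$|\psi_n-u_n|\le2c^{-1}e_n(\delta/k)\,|u_n|.$$

Since $w(\delta/k)\to0$ as $k\to\infty$, this proves that $\psi_n-u_n=o(|u_n|)$ a.s. $\square$

*Proof of Theorem 3.1.* Take $g_i=-W_ir_i$, where

$$W_i=\begin{pmatrix}2\lambda_i^2\,\partial m_i&0\\0&4\gamma_i^2\sigma_i\,\partial\sigma_i\end{pmatrix},\qquad r_i=\begin{pmatrix}X_i-m_i\\(X_i-m_i)^2-\sigma_i^2\end{pmatrix}.$$

The two blocks of $nG_n$ are then $\partial U_n$ and $\partial_\theta S_n$. We check (a)–(c).

Every term in the entries of $g_i$ and $Dg_i$ is a bounded weight times at most four factors. These factors are taken from $X_i-m_i$, $\sigma_i$, and the first and second partial derivatives of $m_i$ and $\sigma_i$. On $K_{\delta_0}$ each factor is bounded by $\alpha(Z_{i-1})(2+|\varepsilon_i|)$, which has a finite fourth moment by independence. So every term has an integrable bound, and (a) follows from the mean value inequality.

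At $\psi_0$ we have

$$r_i=\begin{pmatrix}\sigma_i\varepsilon_i\\\sigma_i^2(\varepsilon_i^2-1)\end{pmatrix},\qquad -Dr_i=\begin{pmatrix}\partial'm_i&0\\2\sigma_i\varepsilon_i\,\partial'm_i&2\sigma_i\,\partial'\sigma_i\end{pmatrix}.$$

The matrix $W_i$ and its derivatives are $\mathcal F_{i-1}$-measurable. Both $r_i$ and the lower left block of $Dr_i$ have conditional mean zero given $\mathcal F_{i-1}$. The product rule therefore gives $E[Dg]=-E[W\,Dr]=\Phi$, which is (b). Likewise (c) holds, with $V=E[Wrr'W']=\Gamma$.

Take $\delta$ from the lemma. By (F3), choose a measurable minimizer $\tilde\rho_n$ of $U_n$ on $K_\delta^1$, and then a measurable minimizer $\tilde\theta_n$ of $S_n(\tilde\rho_n,\cdot)$ on $K_\delta^2$. For all $\rho\in K_\delta^1$ and $\theta\in K_\delta^2$,

$$(\tilde\rho_n-\rho)'\partial U_n(\tilde\rho_n)\le0,\qquad(\tilde\theta_n-\theta)'\partial_\theta S_n(\tilde\rho_n,\tilde\theta_n)\le0.$$

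Adding these inequalities gives (3.3). The lemma now yields strong consistency and (ii).

By consistency, the events $\{\tilde\psi_n\in\operatorname{int}(K_\delta)\text{ for all }n>n_1\}$ increase with $n_1$ to an event of probability one. On these events both minimizers are interior, so they are relative minimizers at which the gradients vanish. This proves (i). $\square$

**Corollary 3.1.** *If in addition $E\varepsilon_0^3=0$, then $\Delta$ is block-diagonal, so $\tilde\rho_n$ and $\tilde\theta_n$ are asymptotically independent.*

**Remark 3.1.** In NW, $\Phi_{11}$ is printed with an extra factor $\sigma(\theta_0;Z_0)$ inside the expectation. The proof there uses $\Phi_{11}$ as the limit of $n^{-1}\partial^2U_n(\rho_0)$, which is the matrix defined above. Section 5 shows that the factor must be deleted. Positive definiteness of the printed matrix implies that of ours: if $\lambda\,a'\partial m=0$ a.s. for a vector $a$, then both quadratic forms vanish at $a$. NW also assumes that $\Delta$ is a positive definite matrix. We use only its finiteness, which is equivalent to that of $\Gamma$.

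**Remark 3.2.** Our cube is centred at $\psi_0$, like the neighbourhoods in the Klimko–Nelson construction. Existence is thus meant in the same local sense as in NW. Moreover, any strongly consistent sequence that eventually solves the gradient equations satisfies (3.3). Conclusion (ii) therefore holds for every such sequence, including the one in NW.

**Remark 3.3.** Lemma 3.1 does not require $G_n$ to be locally injective. Take $X_i=\varepsilon_i$, a scalar parameter with $\psi_0=0$, and

$$g_i(\psi)=\psi+2\psi^2\sin(1/\psi)-X_i,\qquad g_i(0)=-X_i.$$

Conditions (a)–(c) hold with $H=V=1$, although the derivative of $G_n$ changes sign in every neighbourhood of 0. On no such neighbourhood is $G_n$ the gradient of a convex function, or $\psi\mapsto\psi-H^{-1}G_n(\psi)$ a contraction.

## 4. Conditional likelihood estimation

Suppose now that the noise has a known density $f$. With $\varepsilon_i(\psi)=(X_i-m_i)/\sigma_i$, the conditional log-likelihood is

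$$L_n(\psi)=\sum_{i=1}^n\{\log f(\varepsilon_i(\psi))-\log\sigma_i\}. \tag{4.1}$$

We again keep the labels of NW.

$(\mathcal B_0)$ There is $\kappa>0$ such that $\sigma(\theta;z)\ge\kappa$ for all $z$ and all $\theta\in K_{\delta_0}^2$.

$(\mathcal B_1)$ The density $f$ is positive and twice differentiable on $\mathbb R$.

$(\mathcal B_2)$ The function $\phi=-f^{(1)}/f$ is of class $C^1$.

$(\mathcal B_4)$ The five functions $\phi$, $\phi^{(1)}$, $x\phi$, $x\phi^{(1)}$ and $x\phi+x^2\phi^{(1)}$, evaluated at $x=\varepsilon_i(\psi)$, are a.s. bounded in absolute value on $K_{\delta_0}$ by a random variable $\tau_i$ with $E\tau_i^2<\infty$.

In NW the last bound holds on all of $\Psi$ and has a finite fourth moment. The Lipschitz condition $(\mathcal B_3)$ imposed there is not needed here. Define

$$v(x)=\begin{pmatrix}1\\x\end{pmatrix},\qquad s(x)=\begin{pmatrix}\phi(x)\\x\phi(x)-1\end{pmatrix},\qquad T_i=\frac1{\sigma_i}\begin{pmatrix}\partial m_i&0\\0&\partial\sigma_i\end{pmatrix},$$

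$$\mathcal I=\int ss'f\,dx,\qquad N=\int\begin{pmatrix}\phi^{(1)}&x\phi^2\\x\phi^2&x\phi+x^2\phi^{(1)}\end{pmatrix}f\,dx.$$

In this notation the two matrices of NW are $\Sigma=E[TNT']$ and $\Lambda=E[T\mathcal IT']$.

**Theorem 4.1.** *Suppose that $(\mathcal A_2)$, $(\mathcal B_0)$–$(\mathcal B_2)$ and $(\mathcal B_4)$ hold. Then $\int\phi f\,dx=0$, $\int x\phi f\,dx=1$ and $\Sigma=\Lambda$. If $\Sigma$ is nonsingular, there are estimators $\hat\psi_n$ with the following properties.*

*(i) $\hat\psi_n\to\psi_0$ a.s. For each $\epsilon>0$ there are an integer $n_2$ and an event of probability greater than $1-\epsilon$ on which, for all $n>n_2$, $\hat\psi_n$ is a relative maximizer of $L_n$ and $\partial L_n(\hat\psi_n)=0$.*

*(ii) $\sqrt n(\hat\psi_n-\psi_0)\xrightarrow{\mathcal D}\mathcal N(0,\Sigma^{-1}\Lambda\Sigma^{-1})=\mathcal N(0,\Sigma^{-1})$.*

*Proof.* We first derive the classical information identities. We have

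$$s^{(1)}v'=\begin{pmatrix}\phi^{(1)}&x\phi^{(1)}\\\phi+x\phi^{(1)}&x\phi+x^2\phi^{(1)}\end{pmatrix}.$$

By $(\mathcal B_4)$, the values of $s$ and $s^{(1)}v'$ at $\varepsilon_i(\psi)$ are bounded by $C(1+\tau_i)$. Since $\varepsilon_i(\psi_0)=\varepsilon_i$ and $E\varepsilon_i^2=1$, the functions $vf$ and $sv'f$ are Lebesgue integrable, and so are their derivatives

$$(vf)^{(1)}=-sf,\qquad(sv'f)^{(1)}=(s^{(1)}v'-ss')f.$$

An integrable $C^1$ function with integrable derivative tends to 0 at $\pm\infty$, so its derivative has integral 0. Hence

$$E[s(\varepsilon_0)]=0,\qquad E[(s^{(1)}v')(\varepsilon_0)]=\mathcal I. \tag{4.2}$$

The first identity gives the two stated integrals and shows that $N$ and $\mathcal I$ agree off the diagonal. The second shows that they agree on the diagonal. Thus $\Sigma=\Lambda$. This matrix is positive semidefinite, and so is positive definite when nonsingular.

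Now take $g_i(\psi)=-T_i\,s(\varepsilon_i(\psi))$. Since $\partial\varepsilon_i(\psi)=-T_i\,v(\varepsilon_i(\psi))$, we have $nG_n=-\partial L_n$ and

$$Dg_i=T_i\,(s^{(1)}v')(\varepsilon_i(\psi))\,T_i'-\sum_{k=1}^2s_k(\varepsilon_i(\psi))\,DT_{i,k},$$

where $T_{i,k}$ is the $k$th column of $T_i$. On $K_{\delta_0}$ this is bounded by $C(1+\alpha^2(Z_{i-1}))(1+\tau_i)$, which is integrable by the Cauchy–Schwarz inequality. This gives (a) of Lemma 3.1. The identities (4.2) and the independence of $\varepsilon_i$ from $\mathcal F_{i-1}$ give (b) and (c), with $H=V=\Lambda$.

Take $\delta$ from the lemma, and let $\hat\psi_n$ be a measurable minimizer of $-L_n$ on $K_\delta$. By (F3) it satisfies (3.3), so it is strongly consistent and (ii) holds. It is then almost surely interior to $K_\delta$ for all large $n$, which gives the rest of (i) as in Theorem 3.1. $\square$

**Remark 4.1.** The theorem in NW asks that $\Sigma$ be negative definite. Since $\Sigma=\Lambda$, this is a sign error, and positive definiteness is what is meant. In the blocks of $\Sigma$ and $\Lambda$ we have also read $\partial\sigma(\rho_0;\cdot)$ as $\partial\sigma(\theta_0;\cdot)$, and transposed $\Lambda_{12}$ so that it has size $I\times J$. The two integral conditions in Theorem 4.1 of NW, and the three further ones in its Corollary 4.1, all follow from (4.2).

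## 5. Some examples

Consider first $X_i=\rho+\theta\varepsilon_i$, with Gaussian noise, $\theta_0>0$ and $\lambda=\gamma=1$. Almost surely, $\tilde\rho_n$ is the sample mean for all large $n$, so its asymptotic variance is $\theta_0^2$. Theorem 3.1 gives $\Phi_{11}=2$, $\Gamma_{11}=4\theta_0^2$ and $\Delta_{11}=\theta_0^2$, as it should. The extra factor discussed in Remark 3.1 would give $\Delta_{11}=1$ for every $\theta_0$.

Consider next the AR(1)–ARCH(1) model

$$X_i=\rho X_{i-1}+\sqrt{\theta_1+\theta_2X_{i-1}^2}\;\varepsilon_i,\qquad\theta_1,\theta_2>0. \tag{5.1}$$

Suppose that the noise has a density and satisfies $(\mathcal A_1)$, and that $(X_i)$ is a solution as in (1.1) with $EX_0^4<\infty$. Then $(\mathcal A_2)$ holds with $\alpha(z)=C(1+|z|)$. For nowhere vanishing weights,

$$\Phi_{11}=2E[\lambda^2(X_0)X_0^2],\qquad\Phi_{22}=2E[\gamma^2(X_0)(1,X_0^2)'(1,X_0^2)]$$

are positive definite, because $X_0$ has a density.

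Since $\sigma^6|\partial\sigma|^2=\sigma^4(1+z^4)/4$, the matrix $\Gamma$ is finite exactly when $E[\gamma^4(X_0)X_0^8]<\infty$. For $\gamma=1$, finiteness of $\Delta$ is thus an eighth moment condition, both here and in NW. For $\gamma(z)=(1+z^2)^{-1/2}$, Theorem 3.1 applies with fourth moments only.
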